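\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\title{The Gap-Dependent Minimax Regret of\\ Low-rank Bandits with Latent Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider recommending $A$ items to $B$ users, each an unknown mixture of $C$ unknown classes, over $T$ steps grouped into short sessions. Under spectral assumptions, \citet{GMZ} proved regret $\tO(C\sqrt{BT})$, plus a large instance-dependent constant. We remove the spectral assumptions and determine the minimax regret as a function of the reward gap $g$ and the frequency $v$ of the rarest class. For fixed $C\ge5$ and fixed session length at least two, it is, up to logarithms,
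\[
\min\Big\{\sqrt{BT},\frac Bg\Big\}+\min\Big\{\sqrt{AT},\frac{AB}{g},\frac{A}{v^2g^4}\Big\}.
\]
In particular, polylogarithmic regret that is additive in $A$ and $B$ is possible. With sessions of length one the last entry disappears, and no such guarantee exists. One algorithm, which does not know the gaps, attains all regimes. When users are numerous it also lowers the leading term $C\sqrt{BT}$ to the optimal $\sqrt{CBT}$, on every instance.
\end{abstract}

\section{Introduction}

A recommender system sees each user too rarely to try every item on them, so it must share information across users. In the latent mixture model of \citet{GMZ}, what users share is a set of $C$ classes, each with its own mean reward for every item. A user who logs in draws a class from a personal distribution and keeps it for a session of $\ell$ steps. The learner sees who the user is, but knows neither the class profiles nor the mixtures.

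The main theorem of \citet{GMZ} bounds the regret by $O(C\sqrt{BT}\log T)$. It needs $\ell\ge3$, a unique best item for each user, positive weight of every user on every class, and a second-moment matrix with $C$ positive, distinct eigenvalues. The bound hides an additive term that is exponential in a polynomial of $A$, the inverse gaps and the spectral constants. Knowing these parameters reduces the term to such a polynomial times $\sqrt T$.

Later work follows two lines. The best gap-free bound we know of in the literature for this model is $\tO(C^{5/4}(A+B)^{3/4}\sqrt T)$, for incoherent and well-conditioned rewards \citep{Jedra}. Logarithmic regret, of order $BC^5\log^2(A)\log(T)/g^2$, is known under separability and restricted isometry conditions \citep{Sen}. These results leave open how much a gap helps when the class profiles are arbitrary.

{\bf Contributions and overview of results.} We answer this question with matching upper and lower bounds. In this overview $\ell$ is constant. Let $K$ be the usual regret bound of a learner who is \emph{given} the class profiles; it is at most $\min\{\sqrt{CBT},CB/g\}$. Our main result (Theorem~\ref{thm:main}) is an algorithm whose regret is, up to logarithms, at most each of
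\[
K+\frac{C^6A}{v^2g^4},\qquad K+CA\sqrt T,\qquad C^3\big(K+\sqrt{AT}\big),\qquad \frac{AB}{g}.
\]
The first bound needs $\ell\ge2$ and that every class occurs in the population with frequency at least $v$. It replaces the $\sqrt T$ rate of \citet{GMZ} by a polylogarithmic one, under weaker hypotheses. The other three bounds need no assumption. In the first three, the additive charge for not knowing the profiles does not grow with the number of users, apart from logarithms.

We then show that the minimum of these bounds is optimal up to logarithms and powers of $C$ (Theorem~\ref{thm:lower}). This includes the exponents in $v^{-2}g^{-4}$ and the need for a second step in each session. The first bound can also be attained in polynomial time, and it survives adaptively chosen arrivals when every user has weight at least $v$ on every class (Corollary~\ref{cor:poly}).

\section{Setup and notation}

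Item $a\in[A]$ has features $u_a=(u_{a,c})_{c\in[C]}\in[-1,1]^C$, which form the rows of $U$. User $b\in[B]$ has a probability vector $v_b$ on $[C]$. In each of $N\ge2$ sessions, a user $b$ is drawn independently from an unknown law $\beta$ and revealed, and a hidden class $c\sim v_b$ is drawn. The learner then recommends $\ell\ge1$ items in turn. Item $a$ pays $u_{a,c}$ plus independent, centered, $1$-sub-Gaussian noise. Other reward and noise scales are handled by rescaling. We put $T=N\ell$ and $m_{b,a}=u_a^\top v_b$. The regret is
\[
\mathcal R_T=\sum_{t=1}^T\Big(\max_a m_{b_t,a}-m_{b_t,a_t}\Big).
\]

Let $g_b\ge0$ be the difference between the two largest entries of $(m_{b,a})_a$. With $1/0=\infty$, define
\[
g_{\min}=\min_bg_b,\qquad \bar v=\min_c\sum_b\beta_bv_{b,c},\qquad
K_\alpha=\sum_b\min\Big\{\sqrt{\alpha\beta_bN},\frac{\alpha}{g_b}\Big\}.
\]
Thus $K_C$ is the quantity $K$ of the introduction, and $K_\alpha\le\sqrt{\alpha BN}$. The learner knows $A,B,C,N,\ell$ and a number $v\in[0,\bar v]$. The choice $v=0$ is always allowed.

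The notation $\tO$ hides absolute constants and powers of $L=\lceil c_0\log(2ABCN)\rceil$. Our proofs exclude certain events of probability at most $2e^{-L/4}$ each, whose number is at most a fixed power of $2ABCNL$. We call them \emph{negligible}, and fix the constant $c_0\ge4$ so that their union has probability at most $1/(16BN)$.

{\bf Completion procedures.} The algorithm keeps for each user a \emph{menu} $S_b\subseteq[A]$ of items that may still be optimal. A pair $(b,a)$ with $a\in S_b$ is an \emph{edge}. Given menus and an accuracy $\eps\in[1/(2N),1/2]$, a \emph{completion procedure} returns an estimate $\hat m_{b,a}$ for every edge. A user \emph{fails} if one of its estimates is off by more than $\eps$.

A procedure has two sources of data. In a \emph{round}, each user supplies the first reward of one session, for an item of its menu. In a \emph{probe}, the procedure takes over one session and recommends any items to whoever arrives. It has \emph{cost} $(D,F,P)$ if, for all menus, it uses at most $D$ rounds and $P$ probes, and at most $F$ users fail in expectation.

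A \emph{$\sigma$-query} of an edge averages its rewards over $\lceil4L/\sigma^2\rceil$ rounds. The error is centered and sub-Gaussian with variance proxy $\sigma^2/(2L)$. So a fixed combination of the errors of distinct queries, with coefficient vector of norm at most one, exceeds $\sigma$ in absolute value only on a negligible event. Querying every edge gives the \emph{direct} procedure, of cost $(\tO(A/\eps^2),1/N,0)$.

\section{Learning item features from sessions: the Probe subroutine}\label{sec:probe}

Without separation, the class profiles cannot be identified. We learn only the linear relations between items. Two rewards from one session estimate an entry of $U\,\mathrm{diag}(p)\,U^\top$, where $p$ is the law of the class. Since $p_c\ge v$ for all $c$, a relation verified on this matrix holds for every class. It therefore holds for every user, however unusual.

We use three standard facts of linear algebra.

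\begin{lemma}\label{lem:lin}
Let $x_0,\dots,x_t\in\R^r$, $\tau>0$, $H=\tau\Id+\sum_{i=1}^tx_ix_i^\top$ and $h=x_0^\top H^{-1}x_0$.
\begin{enumerate}
\item[(a)] If $h\le1$, then $\lambda_i=x_i^\top H^{-1}x_0$ satisfies $\|\lambda\|\le1$ and $\|x_0-\sum_{i=1}^t\lambda_ix_i\|^2\le\tau$.
\item[(b)] If $x_0,\dots,x_t$ are i.i.d., then $\E\min\{1,h\}\le2r/(t+1)$.
\item[(c)] Every nonempty finite subset of $\R^r$ has a \emph{spanner}: a list of $3r$ of its elements, of which every element is a linear combination with coefficient vector of norm at most one. A spanner can be found in polynomial time.
\end{enumerate}
\end{lemma}

Let $d=\tO(C)$ be the least positive integer with $2^d\ge(1+108d^2/(v\eps^2))^C$. Put $\tau=v\eps^2/(108d)$ and $n_0=\lceil c_1d^4L/\tau^2\rceil$, for a large absolute constant $c_1$.

\begin{algorithm}[ht]
\caption{\textbf{Probe}}\label{alg:probe}
\begin{algorithmic}[1]
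\STATE Start with the empty dictionary $I$.
\FOR{$a=1,\dots,A$}
\STATE Run $n_0$ probes, each starting with a uniformly random pair from $(I\cup\{a\})^2$.
\STATE Let $\hat G_{ij}$ be $(|I|+1)^2/n_0$ times the sum, over the probes with pair $(i,j)$, of the product of the two rewards.
\STATE Minimize $z^\top\hat Gz$ over $z=e_a-\sum_{i\in I}\lambda_ie_i$ with $\|\lambda\|\le1$.
\STATE If the minimum is at most $2\tau$, let $\psi_a$ be the minimizing $\lambda$. Otherwise add $a$ to $I$ and let $\psi_a=e_a$. Abort if $|I|=d$.
\ENDFOR
\STATE Regard each $\psi_a$ as a vector in $\R^I$, padded with zeros.
\STATE For each user, make $(\eps/2)$-queries on a spanner of $\{\psi_a:a\in S_b\}$. Estimate each $m_{b,a}$ by the corresponding combination of the answers.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Completion with probes]\label{thm:probe}
If $\ell\ge2$ and $1/N\le v\le\bar v$, then Algorithm~\ref{alg:probe} has cost
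\[
\Big(\tO(C/\eps^2),\ 1/N,\ \tO\big(C^6A/(v^2\eps^4)\big)\Big).
\]
\end{theorem}

\section{Learning rewards inside menus: the Fit and Sweep subroutines}\label{sec:menus}

When $v$ or $\eps$ is small, probes are too expensive. We then stay inside the menus and let a few users fail. An integer $s$ sets the balance between effort and failures.

\begin{theorem}[Completion without probes]\label{thm:menus}
For every $\ell\ge1$ and every integer $1\le s\le AN$, there are completion procedures with costs
\[
\text{(a)}\quad\big(\tO(Cs/\eps^2),\ \tO(CA^2/s),\ 0\big),\qquad
\text{(b)}\quad\big(\tO(C^4s/\eps^2),\ \tO(C^2A/s),\ 0\big).
\]
\end{theorem}

In both parts the number of failures depends on $B$ only through logarithms. This is what later separates the gap-dependent cost of the users from the cost of the items.

{\bf Predicting most edges.} Put $t=32C$ and $\zeta=\sigma/t$, where $\sigma\le1$. Let $\mathcal W$ be the set of $A\times C$ matrices with entries in $\zeta\mathbb Z\cap[-1,1]$. Suppose a user has answers $Y_1,\dots,Y_t$ to $\sigma$-queries of items $a_1,\dots,a_t$. For $W\in\mathcal W$ with rows $w_a$, set
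\[
H=\zeta^2\Id+\sum_{i=1}^tw_{a_i}w_{a_i}^\top,\qquad \hat v=H^{-1}\sum_{i=1}^tw_{a_i}Y_i.
\]
Item $a$ is \emph{covered} if $w_a^\top H^{-1}w_a\le1$ and all $|Y_i|\le2$. Its prediction is then $w_a^\top\hat v$. A \emph{batch} consists of $t+1$ independent uniform items of a menu, each queried afresh. The matrix $W$ \emph{errs} on a batch if the first $t$ items cover the last, and its prediction differs from its answer by more than $3\sigma$.

The subroutine \textbf{Fit} draws $s_1$ batches per user and picks a matrix that errs on none. Each user then queries $t$ new uniform items and predicts the items they cover. If there is no such matrix, nothing is predicted.

Let $E$ be the set of edges and $E^+$ the set of predicted edges. Attach to each predicted edge one more $\sigma$-query, with answer $Y^*_{b,a}$. This query is made only if the edge is later \emph{read}. Put $\rho_{b,a}=Y^*_{b,a}-\hat m_{b,a}$, and call the edge \emph{loud} if $|\rho_{b,a}|>3\sigma$.

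\begin{lemma}\label{lem:fit}
Let $\omega=1+\log|\mathcal W|$. Then $\E|E\setminus E^+|\le|E|/8$. If all menus have size at most $k$, the expected number of loud edges is at most $k\omega/s_1$.
\end{lemma}

{\bf Isolating rare errors.} Lemma~\ref{lem:fit} gives part (a) of the theorem. For part (b) we must remove the factor $k$, which arises because an error can hide in one of $k$ items. We do so by confining the large errors to a small set of edges, to be fitted again.

Consider a bipartite graph with at most $B$ rows, at most $2A$ columns and row degrees at most $k\le A$. Write $b\sim a$ for adjacency. The edges carry fixed values $\rho_{b,a}$, which can be read. Assume that, for a known finite set $\cG\subset\R^r$ containing $0$, there are unknown vectors with
\begin{equation}\label{eq:lowrank}
x_b\in\cG,\qquad\|y_a\|\le\sigma/\zeta,\qquad|\rho_{b,a}-x_b^\top y_a|\le2\sigma\quad\text{on every edge}.
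\end{equation}
Fix $q\ge L$ and $\gamma\in(0,1]$ such that $\kappa=128r/\gamma$ is an integer. Call an edge \emph{large} if $|\rho_{b,a}|>23\sqrt\kappa\,\sigma$. Put
\[
f_0=\lceil A/k\rceil,\qquad f=\kappa f_0,\qquad f_1=48f,\qquad f_2=\lceil32f\log(2B|\cG|)\rceil.
\]
A \emph{fingerprint} is a list of $f$ pairs $(z_i,\xi_i)$, where $z_i$ is a row and $\xi_i\in\cG$. Given weights $d_a\ge1$, it defines a \emph{container} $\Gamma$ by
\begin{gather*}
G_a=\zeta^2\Id+\sum_{i\le f/d_a,\ z_i\sim a}\xi_i\xi_i^\top,\qquad
\mathcal X_b=\Big\{x\in\cG:\sum_{a\sim b}\min\{1,x^\top G_a^{-1}x\}\le\gamma k\Big\},\\
\Gamma=\big\{(b,a):b\sim a,\ x^\top G_a^{-1}x>1\text{ for some }x\in\mathcal X_b\big\}.
\end{gather*}
The length of a fingerprint is proportional to $A/k$. Hence few observed errors suffice to choose a good container.

\begin{algorithm}[ht]
\caption{\textbf{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
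\STATE Draw each edge an independent Poisson$(q/k)$ number of times. If a row has more than $3q$ draws, stop.
\STATE Read the drawn edges. Call the draws of large edges \emph{hits}, and order them at random. If there are fewer than $f_0+f_1+f_2$, stop.
\STATE Let $d_a$ be one plus the number of the first $f_0$ hits whose row is adjacent to $a$.
\STATE For each of the next $f_1$ hits, make its column $a$ a \emph{test column} with probability $1/d_a$.
\STATE Each row adjacent to at most $768\kappa$ test columns reads these edges. Remove the row if one is loud.
\STATE Among the next $f_2$ hits, consider those in remaining rows. Remove the edges of a container that holds the most of them. (Containers refer to the input graph.)
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
A sweep reads $O(q+\kappa)$ edges per row and uses at most $96\kappa A/k$ test columns. Every container has at most $3r\gamma k$ edges in each row. Under \eqref{eq:lowrank}, the sets $\cN$ and $\cN'$ of large edges before and after the sweep satisfy
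\[
\E|\cN'|\le\tfrac34|\cN|+O\big(\kappa A\log(2B|\cG|)/q\big).
\]
\end{lemma}

Appendix~\ref{app:menus} alternates Fit and Sweep to prove Theorem~\ref{thm:menus}(b).

\section{Putting it together: elimination with priced subroutines}

Algorithm~\ref{alg:main} groups users by arrival rate and shrinks their menus level by level. At each level it prices the available procedures and runs the cheapest. These are the direct procedure, the procedures of Theorem~\ref{thm:menus} for all $s$, and Probe if $\ell\ge2$ and $v\ge1/N$. Sessions that are not probes are called \emph{regular} and are numbered consecutively. All groups pause while probes run.

\begin{algorithm}[ht]
\caption{Elimination with priced subroutines}\label{alg:main}
\begin{algorithmic}[1]
\STATE A user whose $L$th regular session has its number in $(2^{i-1},2^i]$ joins group $i$. It receives arbitrary items up to regular session $2^i$.
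\STATE Group $i$ uses the windows $(h2^i,(h+1)2^i]$, $h=1,\dots,n$, as rounds, where $n=\lfloor N/2^i\rfloor$. Each member receives one item of its menu throughout a window, and its first reward is recorded (zero if it is absent).
\STATE Each group starts from menus $S_b=[A]$ and runs the following loop.
\FOR{level $j=1,\dots,\lceil\log_2N\rceil$, with $\eps_j=2^{-j}$}
\STATE Let $B_j$ be the number of \emph{active} members, those with $|S_b|\ge2$.
\STATE Run on them, at accuracy $\eps_j$, the procedure whose cost $(D,F,P)$ minimizes the price
\[\eps_j\big(B_j\min\{D,n\}+4nF\big)+P.\]
\STATE In each active menu, keep the items whose estimate is within $2\eps_j$ of the largest.
\ENDFOR
\STATE Afterwards, recommend any item of the menu.
\end{algorithmic}
\end{algorithm}

{\bf Main analytical results: matching regret bounds.}

\begin{theorem}[Regret of Algorithm~\ref{alg:main}]\label{thm:main}
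For all profiles, mixtures and arrival laws, and every input $v\in[0,\bar v]$,
\[
\E[\mathcal R_T]\le\ell\cdot\tO\Big(\min\Big\{K_C+\frac{C^6A}{v^2g_{\min}^4},\ \ K_C+CA\sqrt N,\ \ K_{C^4}+C^3\sqrt{AN},\ \ K_A\Big\}\Big),
\]
where the first entry is omitted if $\ell=1$.
\end{theorem}

Let $\mathfrak M(g,v)$ be the minimax expected regret over the instances with $g_{\min}\ge g$ and $\bar v\ge v$. Define
\[
\Psi=\min\Big\{\sqrt{CBN},\frac{CB}g\Big\}+\min\Big\{\sqrt{AN},\frac{AB}g,\frac A{v^2g^4}\Big\},
\]
again omitting the entry that involves $v$ if $\ell=1$.

\begin{theorem}[Minimax regret]\label{thm:lower}
Let $5\le C\le A$, $B\ge4$, $N\ge A+CB$, $0<g\le1/4$ and $0\le v\le1/(12C)$. Then
\[
c_\ell\,\Psi\ \le\ \mathfrak M(g,v)\ \le\ \ell\cdot\tO(C^6\Psi),
\]
where $c_\ell>0$ depends only on $\ell$. The lower bound holds with uniform arrivals and standard Gaussian noise.
\end{theorem}

The subroutines of Section~\ref{sec:menus} use exhaustive search. The first bound of Theorem~\ref{thm:main} does not need them.

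\begin{corollary}\label{cor:poly}
Let $\ell\ge2$ and $0<v\le\bar v$, and let $N_b$ count the sessions of user $b$. A polynomial-time algorithm has, with probability at least $1-1/N$,
\[
\mathcal R_T\le\ell\cdot\tO\Big(\sum_b\min\Big\{\sqrt{CN_b},\frac C{g_b}\Big\}+\frac{C^6A}{v^2g_{\min}^4}\Big).
\]
If $v_{b,c}\ge v$ for all $b,c$, this holds even when an adversary who sees the past chooses the users.
\end{corollary}

{\bf Discussion.} (1) The hypotheses of \citet{GMZ} imply $\bar v>0$ and $g_{\min}>0$. The input $v=1/\log N$ is then valid for all $N\ge e^{1/\bar v}$, and gives regret $\ell\cdot\tO(CB/g_{\min}+C^6A/g_{\min}^4)$. So polylogarithmic regret requires no knowledge of the instance.

(2) The second bound of Theorem~\ref{thm:main} is $\ell\cdot\tO(\sqrt{CBN})$ as soon as $B\ge CA^2$. By Theorem~\ref{thm:lower}, this rate is optimal for fixed $\ell$, including the power of $C$. The third bound is never worse than $\ell\cdot\tO(C^2\sqrt{BN}+C^3\sqrt{AN})$, so tiny gaps and rare classes do no harm.

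(3) The term $A/(v^2g^4)$ has a simple origin. A single user may prefer an item that looks ordinary, on average, to everyone else. Testing every user on every item costs $AB/g$. The alternative is to detect the responsible class in the sessions of other users. There it changes only a correlation, by about $vg^2$. One-step sessions reveal no correlations, so this alternative is lost.

{\bf Related work.} \citet{GMZ} estimate $U$ by the tensor method of \citet{Anandkumar} and pass it to the linear bandit algorithm of \citet{APS}. The use of importance-weighted products of rewards from one session is taken from their paper. \citet{Kausik} estimate a latent subspace from second moments of offline trajectories, with a bound that depends on an eigenvalue. \citet{Kwon} combine moments and experimental design without separation, to find a good session policy when there are no user identities.

The closest gap-dependent result is that of \citet{Sen}. It needs only $\ell=1$, but assumes separability, isometry conditions on both factors, nearly uniform arrivals and $B\gtrsim A\log A$. Theorem~\ref{thm:lower} shows that some such structure is necessary when $\ell=1$. Its $AB/g$ term is in the spirit of the negative results of \citet{FR} for general function classes.

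Hard clustering of users \citep{MM} admits gap-free regret $\tO(\sqrt{C(A+B)T})$ \citep{LuZhang}, following \citet{Pal} and \citet{Lee}. For general low rank, see \citet{JainPal}, \citet{Lee} and \citet{Jedra}. Grouping users by frequency appears in \citet{Lee}.

Several of our tools are borrowed. The dictionary in Probe is a noisy version of the approximate linear dependence test of \citet{Engel}. Elimination with inexact features follows \citet{LSW}. Lemma~\ref{lem:lin}(b) is the uniform sampling argument of \citet{Cohen}. Spanners are due to \citet{HK}, and the local search that finds them to \citet{Bhaskara}. Fingerprints and containers come from extremal combinatorics \citep{KW,BMS}.

\section{Conclusion and directions}

For a fixed number of classes and a fixed session length, we have determined up to logarithms how the regret depends on $A$, $B$, $T$, the gap and the rarest class. No spectral quantity enters. Two questions remain. We have not determined the exact dependence on $C$ and $\ell$ in all regimes. We also do not know whether Theorem~\ref{thm:menus} can be achieved in polynomial time.

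\appendix

\section{Proofs of Lemma~\ref{lem:lin} and Theorem~\ref{thm:probe}}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
(a) Use the identities $x_0=\sum_i\lambda_ix_i+\tau H^{-1}x_0$ and $h=\|\lambda\|^2+\tau\|H^{-1}x_0\|^2$.

(b) Let $H_+=H+x_0x_0^\top$. The $t+1$ numbers $x_i^\top H_+^{-1}x_i$ have the same law and sum to at most $r$. The one with $i=0$ equals $h/(1+h)\ge\min\{1,h\}/2$.

(c) Work in the span of the set, and start from a spanning list of length $3r$. Let $M$ be the sum of its outer products. If $x^\top M^{-1}x\le1$ for every $x$ in the set, the list is a spanner. Otherwise append a violating $x$, which more than doubles $\det M$. Some member $x'$ of the new list has $x'^\top M^{-1}x'\le r/(3r+1)<1/3$ for the new $M$. Delete it. The swap has multiplied $\det M$ by more than $4/3$. So the search stops, and for rational inputs it does so after polynomially many swaps.
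\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
We use only one property of probes. Given the past, the class is independent of the chosen pair, and takes each value with probability at least $v$.

Fix an item $a$. Let $\bar p$ be the average of these conditional laws over its $n_0$ probes, and let $G=U\,\mathrm{diag}(\bar p)\,U^\top$. Then $\hat G_{ij}$ is an average of $n_0$ terms whose conditional means average to $G_{ij}$. Their conditional absolute moments of order $p\ge2$ are at most $p!\,c^pd^{2p-2}$, for an absolute constant $c$. Bernstein's inequality for martingales gives, outside negligible events,
\[
|\hat G_{ij}-G_{ij}|=O\big(d\sqrt{L/n_0}+d^2L/n_0\big)\le\tau/(2d).
\]
Every $z$ in line 5 has $\|z\|_1^2\le2d$. Hence
\[
v\|U^\top z\|^2-\tau\ \le\ z^\top\hat Gz\ \le\ \|U^\top z\|^2+\tau.
\]

If $a$ is added to $I$, then $\|U^\top z\|^2>\tau$ for all such $z$. By Lemma~\ref{lem:lin}(a), adding $a$ more than doubles $\det(\Id+\tau^{-1}\sum_{i\in I}u_iu_i^\top)$. This determinant is at most $(1+|I|/\tau)^C$. By the choice of $d$, the procedure never aborts.

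If $a$ is not added, the minimizer has $\|U^\top z\|^2\le3\tau/v$. Since $\|v_b\|\le1$, all $a$ and $b$ therefore satisfy
\[
\Big|m_{b,a}-\sum_{i\in I}\psi_{a,i}\,m_{b,i}\Big|\le\sqrt{3\tau/v}=\frac{\eps}{6\sqrt d}.
\]
Each estimate combines at most $3d$ answers, with coefficient vector of norm at most one. Its bias is at most $(1+\sqrt{3d})\eps/(6\sqrt d)\le\eps/2$. Its noise is at most $\eps/2$ outside a negligible event. The procedure uses at most $3d$ queries per user and $An_0=\tO(C^6A/(v^2\eps^4))$ probes.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:fit} and \ref{lem:sweep}}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Round $U$ toward zero to get $W\in\mathcal W$ with $|w_a^\top v_b-m_{b,a}|\le\zeta$. If this matrix covers $a$, its prediction is $\sum_i\lambda_iY_i$, with $\lambda$ as in Lemma~\ref{lem:lin}(a). Moreover
\[
\Big|\sum_i\lambda_im_{b,a_i}-m_{b,a}\Big|\le(\sqrt t+2)\zeta\le\sigma.
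\]
Outside negligible events, the noise in the prediction and in the last answer are each at most $\sigma$. So this matrix errs on no batch, and Fit finds a matrix.

The final $t$ items are independent of the chosen matrix. By Lemma~\ref{lem:lin}(b), a uniform item of a menu is left unpredicted with probability at most $2C/(t+1)+1/16\le1/8$. Here $1/16$ accounts for the negligible events.

Let $p_b(W)$ be the probability that $W$ errs on a batch of user $b$. A fixed $W$ errs on no batch with probability at most $\exp(-s_1\sum_bp_b(W))$. By a union bound, the chosen matrix has $s_1\sum_bp_b>\log|\mathcal W|+z$ with probability at most $e^{-z}$. Integrating gives $\E\sum_bp_b\le\omega/s_1$. Given the chosen matrix, user $b$ has $|S_b|p_b\le kp_b$ loud edges in expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
The counts of reads and test columns follow from the algorithm and from $f_0\le2A/k$.

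\emph{Containers are small.} Let $x_1',\dots,x_{3r}'$ be a spanner of $\mathcal X_b$. By Cauchy--Schwarz, $x^\top G_a^{-1}x\le\sum_ix_i'^\top G_a^{-1}x_i'$ for all $x\in\mathcal X_b$. So $(b,a)\in\Gamma$ implies $\sum_i\min\{1,x_i'^\top G_a^{-1}x_i'\}\ge1$. Summing over $a\sim b$ shows that there are at most $3r\gamma k$ such $a$.

\emph{Reduction to i.i.d.\ hits.} Put $f_3=f_0+f_1+f_2$. If $|\cN|<2kf_3/q$, the claimed bound is trivial. Otherwise the number of hits is Poisson with mean at least $2f_3$. The sweep then stops early with probability at most $Be^{-q}+e^{-f_3/4}\le1/6$. The ordered hits can be generated as an initial segment of an infinite i.i.d.\ uniform sequence in $\cN$. It suffices to show that lines 3--6, run on that sequence, leave an expected fraction at most $9/16$ of $\cN$, since $9/16+1/6<3/4$.

\emph{A random fingerprint.} Let $\nu$ and $\mu$ be the row and column marginals of the uniform law on $\cN$, and put $p_a=\nu\{b:b\sim a\}$. Since $d_a-1$ is binomial with parameters $f_0$ and $p_a$,
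\begin{equation}\label{eq:weights}
p_a\,\E[1/d_a]\le1/f_0,\qquad\text{and always}\qquad\sum_ad_a\le2A+f_0k\le4A.
\end{equation}
Call a row $b$ \emph{quiet} if
\[
\theta_b:=\sum_{a:\,(b,a)\text{ loud}}\frac{\mu(a)}{d_a}\le\frac1{16f}.
\]
Let $\tilde x_b=x_b$ if $b$ is quiet, and $\tilde x_b=0$ otherwise. Draw $z_1,\dots,z_f$ independently from $\nu$, and take the fingerprint $(z_i,\tilde x_{z_i})_{i\le f}$. Draw also an independent uniform edge $(b,a)\in\cN$. We claim that each of the following five events has probability at most $1/16$.

\begin{enumerate}
\item \emph{Row $b$ is adjacent to more than $768\kappa$ test columns.} By \eqref{eq:weights}, the expected number is at most $f_1\sum_{a'}\mu(a')p_{a'}\E[1/d_{a'}]\le48\kappa$.

\item \emph{Row $b$ is not quiet and has no loud edge in a test column.} Each of the $f_1$ trials produces such an edge with probability $\theta_b>1/(16f)$. All miss with probability at most $e^{-3}$.

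\item \emph{For some $i\le f/d_a$, row $z_i$ is quiet and $(z_i,a)$ is a loud edge.} Given the weights, a union bound gives probability at most $f\sum_{z\text{ quiet}}\nu(z)\theta_z\le1/16$.

\item \emph{More than $16\kappa$ indices $i\le f/d_a$ have $z_i\sim a$.} Given $a$, the expected number is at most $fp_a\E[1/d_a]\le\kappa$.

\item \emph{We have $\tilde x_b\notin\mathcal X_b$.} Fix the weights and a column $a'$. The vectors $\tilde x_z\mathbf 1\{z\sim a'\}$, for $z=b,z_1,z_2,\dots$, are i.i.d. So Lemma~\ref{lem:lin}(b) and \eqref{eq:weights} give
\[
\E\sum_{a'\sim b}\min\{1,\tilde x_b^\top G_{a'}^{-1}\tilde x_b\}\le\sum_{a'}\frac{2rd_{a'}}f\le\frac{8rA}f\le\frac{\gamma k}{16}.
\]
\end{enumerate}
For events 1, 4 and 5, the claim follows by Markov's inequality.

Suppose that none of the five events occurs. If $b$ is not quiet, it is removed in line 5. If it is quiet, then $x_b\in\mathcal X_b$. By \eqref{eq:lowrank}, an edge $(z,a)$ that is not loud has $|x_z^\top y_a|\le5\sigma$. Therefore
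\[
y_a^\top G_ay_a\le\sigma^2+16\kappa\cdot25\sigma^2<441\kappa\sigma^2\le(x_b^\top y_a)^2.
\]
By Cauchy--Schwarz, $x_b^\top G_a^{-1}x_b>1$, so $(b,a)\in\Gamma$. Thus, after line 5, the best container leaves an expected fraction at most $5/16$ of $\cN$.

\emph{Selection.} There are at most $(B|\cG|)^f$ containers, and the last $f_2$ hits are independent of lines 3--5. For each container, compare the fraction of $\cN$ that it would leave with the same fraction among these hits. By Hoeffding's maximal inequality, the expected largest difference is at most $\sqrt{f\log(2B|\cG|)/(2f_2)}\le1/8$. So line 6 leaves an expected fraction at most $5/16+2/8=9/16$.
\end{proof}

\section{Proof of Theorem~\ref{thm:menus}}\label{app:menus}

In both parts $\omega=\tO(AC)$. Outside negligible events, $|Y^*_{b,a}-m_{b,a}|\le\sigma$ on all predicted edges. Negligible events add at most $1/N\le A/s$ expected failures. An edge is \emph{unresolved} until its estimate is fixed, and Fit is always applied to unresolved edges.

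{\bf Part (a).} Take $\sigma=\eps/4$ and $s_1=s$. Run Fit $L$ times, accepting all its predictions each time. By Lemma~\ref{lem:fit}, some edge remains with probability at most $AB8^{-L}$. An accepted prediction that is not loud has error at most $4\sigma=\eps$. The expected number of loud ones is at most $LA\omega/s=\tO(CA^2/s)$. Each user makes $O(LCs)$ queries, which take $\tO(Cs/\eps^2)$ rounds.

{\bf Part (b).} Set
\[
r=2C,\quad J=4L,\quad\gamma=\frac1{48rJ},\quad\sigma=\frac{\eps}{24\sqrt\kappa},\quad q=CsL,\quad s_1=\Big\lceil\frac{32s\omega}A\Big\rceil,
\]
where $\kappa=128r/\gamma=\tO(C^2)$. To \emph{abandon} a user means to fix its remaining estimates arbitrarily and count it as failed.

Start with $k=A$. While $k>s$, run $2L$ of the passes described below, abandon any user that still has more than $k/2$ unresolved edges, and replace $k$ by $\lfloor k/2\rfloor$. Every user thus has at most $k$ unresolved edges at all times. When $k\le s$, query the remaining edges directly.

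A \emph{pass} acts on the users with more than $k/2$ unresolved edges. Let $E$ be the set of these edges. If $|E|<A$, the pass abandons these users, of whom there are fewer than $2A/s$. Otherwise it has four steps.
\begin{enumerate}
\item Run Fit on $E$.
\item Split the predicted edges of each item into as few parts of size at most $\lceil|E|/A\rceil$ as possible. These parts are the columns, and there are at most $2A$ of them. Each user draws $s$ of its edges in $E$, uniformly with replacement, and reads those that are predicted. Set aside every column in which a loud edge is seen.
\item Run $J$ successive sweeps on the remaining graph. Abandon the removed rows and set aside the removed containers.
\item Accept the predictions on the edges that are left. Edges set aside stay unresolved.
\end{enumerate}

\emph{Progress.} Step 1 leaves at most $|E|/8$ edges unpredicted in expectation. In step 2 a given edge is drawn with probability at most $2s/k$. So the expected number of edges set aside there is at most
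\[
\frac{2s}k\cdot\frac{k\omega}{s_1}\cdot\frac{2|E|}A\le\frac{|E|}8.
\]
Step 3 sets aside at most $3r\gamma kJ=k/16$ edges per user, hence at most $|E|/8$ in all. Each pass therefore at least halves $|E|$ in expectation. That $E$ is nonempty after $2L$ passes is a negligible event.

\emph{Users abandoned by sweeps.} In step 2 a given edge is drawn with probability at least $1-e^{-s/k}\ge s/(2k)$. The edges of a column belong to different users, so they are drawn independently. Outside negligible events, every surviving column thus has at most $2kL/s$ loud edges. A removed row has a loud edge in a test column. So step 3 abandons at most
\[
J\cdot\frac{96\kappa A}k\cdot\frac{2kL}s=\tO(C^2A/s)
\]
users.

\emph{Accepted errors.} We first verify \eqref{eq:lowrank}. Give each column of item $a$ the vector $y_a=(u_a,-w_a)\in[-1,1]^r$. Its norm is at most $t=\sigma/\zeta$. A user with a predicted edge has $\|\hat v_b\|\le2t^2/\zeta^2$. Let $x_b$ be $(v_b,\hat v_b)$ rounded toward zero on the grid $\zeta\mathbb Z^r$. Let $\cG$ be the set of grid points with coordinates at most $2t^2/\zeta^2$ in absolute value, so that $\log|\cG|=\tO(C)$. Rounding changes $x_b^\top y_a$ by at most $r\zeta\le\sigma$, and the noise in $Y^*$ adds at most $\sigma$.

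Now condition on steps 1 and 2 and on all the answers $Y^*$. By Lemma~\ref{lem:sweep}, the expected number of large edges left after step 3 is at most
\[
(3/4)^JAB+\tO(C^3A/q)=\tO(C^2A/s).
\]
Every other accepted edge has error at most $(23\sqrt\kappa+1)\sigma\le\eps$.

\emph{Cost.} There are $O(L^2)$ passes. Each makes $O(Cs_1+s+J(q+\kappa))=\tO(C^2s)$ queries per user, and a query takes $\tO(C^2/\eps^2)$ rounds. Each pass causes $\tO(C^2A/s)$ expected failures. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whether a session is a probe is decided before its user is drawn. So we may take the users of regular sessions and of probes from two independent i.i.d.\ streams. We let every group finish all its levels, with fresh data beyond the horizon if necessary. We then bound the regret of the first $N$ regular sessions and of all probes.

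\emph{Arrivals.} By Chernoff bounds, the following holds outside negligible events, for every $b$ and every $i\ge1$ with $2^{i-1}<N$.
\begin{itemize}
\item If $\beta_b2^i<L/4$, then $b$ has fewer than $L$ of the first $2^i$ regular sessions.
\item If $\beta_b2^i>4L$, then $b$ has at least $L$ of the first $2^{i-1}$.
\item Otherwise $b$ has between $1$ and $12L$ sessions in each window $(h2^i,(h+1)2^i]$ with $0\le h\le N/2^i$.
\end{itemize}
The excluded events contribute $O(\ell)$ to the expected regret. Outside them, a user has at most $12L$ sessions before its group starts. As $g_b\le2$, these sessions cost at most $24L\ell\sum_b\min\{1,\beta_bN\}\le48L\ell K_1$ in expectation. Also $K_1\ge1/2$, so all terms of size $\ell\cdot\tO(1)$ can be absorbed.

Condition on a regular stream with these properties, and fix one of the $O(\log N)$ groups. Each member appears in every window, so the completion guarantees apply. Each member also satisfies $n\le\beta_bN$. In particular, $n$ times the size of the group is at most $N$.

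\emph{Regret is bounded by prices.} Consider a member who has not failed before level $j$. By induction, its menu contains all its best items, and every item in it is within $8\eps_j$ of the best. If this member is inactive, it has no regret. If it is active, then $g_b\le8\eps_j$, and it loses at most $8\eps_j$ per step during the level. If it fails at level $j$, it still loses at most $8\eps_j$ per step in all later windows, because menus only shrink. A member who never fails loses at most $4/N$ per step after the last level.

Let $\Phi_j$ be the number of failures at level $j$. Let $(D_j,F_j,P_j)$ be the cost of the chosen procedure and $\pi_j$ its price. The regret of the group is at most
\[
96L\ell\sum_j\Big(\eps_j\big(B_j\min\{D_j,n\}+n\Phi_j\big)+P_j\Big)+48L\ell.
\]
Since $\E[\Phi_j\mid\text{earlier levels}]\le F_j$, its expectation is at most $96L\ell\sum_j\E\pi_j+48L\ell$.

\emph{Removing the failed users.} Let $B_j^\circ$ be the number of members with $g_b\le8\eps_j$. Let $\pi_j^\circ$ be the least price when $B_j$ is replaced by $B_j^\circ$. We have $B_j\le B_j^\circ+\sum_{j'<j}\Phi_{j'}$, and hence $\pi_j\le\pi_j^\circ+\eps_jn\sum_{j'<j}\Phi_{j'}$. Also $\sum_{j>j'}\eps_j\le\eps_{j'}$ and $\E[\eps_{j'}n\Phi_{j'}]\le\E\pi_{j'}/4$. Summing over $j$ gives
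\[
\sum_j\E\pi_j\le\frac43\sum_j\pi_j^\circ.
\]

\emph{The four bounds.} If $B_j^\circ=0$, the direct procedure gives $\pi_j^\circ\le4\eps_j$. Otherwise $\eps_j\ge g_{\min}/8$. For each member counted in $B_j^\circ$ and each $\alpha\ge1$,
\[
\eps_j\min\{\alpha/\eps_j^2,n\}\le\min\big\{\sqrt{\alpha\beta_bN},\,8\alpha/g_b\big\}.
\]
So $\eps_jB_j^\circ\min\{\alpha/\eps_j^2,n\}\le8K_\alpha$. The direct procedure then gives $\pi_j^\circ=\tO(K_A)$. Probe gives $\pi_j^\circ=\tO(K_C+C^6A/(v^2g_{\min}^4))$. If $v<1/N$, Probe is unavailable, but the first bound of the theorem is then trivial.

The procedures of Theorem~\ref{thm:menus} have $D=\tO(\alpha s/\eps_j^2)$ and $F=\tO(\phi/s)$, with $(\alpha,\phi)$ equal to $(C,CA^2)$ or $(C^4,C^2A)$. Take $s=\big\lceil\eps_j\sqrt{\phi n/(\alpha B_j^\circ)}\,\big\rceil\le AN$. Using $\min\{sx,n\}\le\min\{x,n\}+(s-1)x$, we get
\[
\pi_j^\circ=\tO\Big(K_\alpha+\sqrt{\alpha\phi nB_j^\circ}\Big)=\tO\big(K_\alpha+\sqrt{\alpha\phi N}\big).
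\]
These are the second and third bounds. Summing over levels and groups costs a factor $O(\log^2N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We may assume $v\ge1/N$. Let each user run the levels alone, using its own regular sessions as rounds and always choosing Probe. Lines 1--8 of Algorithm~\ref{alg:probe} are run once per level, when an active user first reaches it, and the features are shared. Line 5 is a trust-region problem and spanners are found by Lemma~\ref{lem:lin}(c), so the algorithm runs in polynomial time.

The property of probes used in the proof of Theorem~\ref{thm:probe} holds under either arrival model. So outside negligible events nobody fails. User $b$ is then active at level $j$ only if $g_b\le8\eps_j$. Its regret there is at most
\[
8\ell\eps_j\min\{\tO(C/\eps_j^2),N_b\}=\ell\cdot\tO\big(\min\{\sqrt{CN_b},C/g_b\}\big).
\]
Probes are run only at levels with $\eps_j\ge g_{\min}/8$. The total regret after the last level is at most $4\ell$.
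\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from Theorem~\ref{thm:main}, since $K_{C^4}\le C^3K_C$ and $K_A\le AB/g$. For the lower bound, fix a learner and let $\mathfrak r$ be its worst expected regret over the class. We bound $\mathfrak r$ below by a multiple of each of the two terms of $\Psi$.

{\bf The cost of the users.} This is the argument of \citet{Auer}, applied to each user. Let $C'=C-1$ and $\eps=\max\{g,\frac14\sqrt{C'B/N}\}\le\frac14$. Label the classes $0,\dots,C'$ and put $u_{a,c}=2\eps\mathbf 1\{a=c\}$. Let $v_b=\frac12e_{c_b}+\frac1{2C}\mathbf 1$, with independent uniform labels $c_b\in[C']$. Every user has gap $\eps$, and $\bar v\ge1/(2C)$.

Let $n=\lfloor C'/(16\eps^2)\rfloor\le\lfloor N/B\rfloor$. User $b$ has at least $n$ sessions with probability at least $1/2$. Condition on such an arrival sequence and on the other labels. Let $n_c$ count item $c$ among the first $n$ recommendations to $b$.

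Compare $c_b=0$ with $c_b=c$, up to the $n$th of these recommendations. Reveal, for each session of $b$, which half of $v_b$ produced the class, and the class itself if it was the uniform half. This can only increase the Kullback--Leibler divergence, which is therefore at most $2\eps^2\E_0n_c$. By the inequalities of Pinsker and Jensen,
\[
\frac1{C'}\sum_c\E_cn_c\le\frac n{C'}+n\sqrt{\frac{\eps^2n}{C'}}\le\frac n2.
\]
So $\mathfrak r\ge B\eps n/4$, which is at least a constant times $\min\{CB/g,\sqrt{CBN}\}$.

{\bf The cost of the items.} Now let $\eps=\max\{g,\frac14\sqrt{A/N}\}\le\frac14$ and $w=3v$. Call item $A$ \emph{safe}, and choose a hidden item $a^\circ\in[A-1]$. Define five classes by their mean rewards:
\[
\begin{array}{c|ccc}
\text{class}&\text{safe item}&a^\circ&\text{other items}\\\hline
o&1&0&0\\
(+,+)&-1+2\eps&2\eps&2\eps\\
(-,-)&1&-2\eps&-2\eps\\
(+,-)&1&-2\eps&2\eps\\
(-,+)&1&2\eps&-2\eps
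\end{array}
\]
Split class $o$ into $C-4$ identical copies of equal weight.

There are $\lfloor B/2\rfloor$ \emph{background} users. They put weight $w$ on each of $(+,-)$ and $(-,+)$, and the rest on $o$. The other $\lceil B/2\rceil$ \emph{foreground} users put weight $\frac12$ on each of $(+,+)$ and $(-,-)$. The exception is a set $X$ of foreground users, for whom $(-,+)$ replaces $(-,-)$. Its size is
\[
x=\max\{1,\lfloor z\rfloor\},\qquad z=\frac{B\sqrt{A/N}}{16\eps}\le\frac B4.
\]
The safe item has mean $1$ for background users and $\eps$ for foreground users. Item $a^\circ$ has mean $2\eps$ for users in $X$. All other means are zero. So all gaps are at least $\eps$. Since $x\le B/4$ and $\lfloor B/2\rfloor\ge B/3$, we also have $\bar v\ge v$.

Write $\mathbb P_{X,a^\circ}$ for the law of the interaction. Let $\mathbb P_0$ be the law when $a^\circ$ pays like the other items. This instance is also in the class. Its law does not depend on $X$, because $(-,-)$ and $(-,+)$ then have the same profile.

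\emph{Information.} We bound $\mathrm{KL}(\mathbb P_0\|\mathbb P_{X,a^\circ})$ by the chain rule over sessions. Foreground users outside $X$ contribute nothing. For a user in $X$, reveal whether the class is $(+,+)$. Then each recommendation of $a^\circ$ contributes at most $8\eps^2$, and the others contribute nothing. Under $\mathbb P_0$, foreground users receive at most $\mathfrak r/\eps$ unsafe items in expectation. Averaged over $X$ and $a^\circ$, these contributions total at most $16x\eps\mathfrak r/(B(A-1))$.

Next consider a background session, given the past. Let $n$ be its number of unsafe recommendations. Let $S'$ be the sum of the rewards of $a^\circ$, and $S$ the sum of the other unsafe rewards. Let $Q$ be the law of the session under class $o$. The two laws to be compared have densities
\[
1-2w+2w\,e^{-2n\eps^2}\cosh\big(2\eps(S\pm S')\big)\ \ge\ \tfrac12
\]
with respect to $Q$, whatever the learner does within the session. Bounding KL by the $\chi^2$ divergence, the session contributes at most
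\begin{equation}\label{eq:chi}
32w^2\,\E_Q\big[\sinh^2(2\eps S)\sinh^2(2\eps S')\big].
\end{equation}
If $\ell=1$, then $S=0$ or $S'=0$, and \eqref{eq:chi} vanishes.

In general, generate the successive unsafe rewards under $Q$ from i.i.d.\ standard normals $\xi_1,\dots,\xi_\ell$, and put $Z=\sum_l|\xi_l|$. By convexity, $|\sinh(2\eps S)|$ and $|\sinh(2\eps S')|$ are at most $2\eps\sinh Z$. The event $\{n\ge1\}$ is independent of $Z$. It has the same probability under $Q$ and $\mathbb P_0$, because the safe item has mean $1$ in all background classes. At most $\ell$ choices of $a^\circ$ give $S'\ne0$. So the sum of \eqref{eq:chi} over $a^\circ$ is at most $c_\ell'v^2\eps^4\,\mathbb P_0(n\ge1\mid\text{past})$, where $c_\ell'$ depends only on $\ell$ and $c_1'=0$. Each background session with $n\ge1$ costs regret at least one. Altogether, the average divergence over $X$ and $a^\circ$ is at most
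\begin{equation}\label{eq:kl}
\frac{\mathfrak r}{A-1}\Big(\frac{16x\eps}B+c_\ell'v^2\eps^4\Big).
\end{equation}

\emph{Conclusion.} Suppose first that \eqref{eq:kl} is at most $1/8$. Then some $\mathbb P_{X,a^\circ}$ is within total variation $1/4$ of $\mathbb P_0$. With probability at least $1/2$, the users of $X$ have at least $\lfloor xN/B\rfloor\ge xN/(2B)$ sessions. They then receive at least $xN/(4B)$ unsafe items or at least $xN/(4B)$ safe ones. Each unsafe item costs $\eps$ under $\mathbb P_0$, and each safe item costs $\eps$ under $\mathbb P_{X,a^\circ}$. Hence
\[
2\mathfrak r\ge\frac{\eps xN}{4B}\Big(\frac12-\frac14\Big).
\]
Since $x\ge z/2$, this gives $\mathfrak r\ge\sqrt{AN}/1024$.

Suppose instead that \eqref{eq:kl} exceeds $1/8$. Since $x\le\max\{1,z\}$, there is $c_\ell''>0$ with
\[
\mathfrak r\ge c_\ell''\min\Big\{\sqrt{AN},\ \frac{AB}\eps,\ \frac A{v^2\eps^4}\Big\},
\]
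the last entry being absent if $\ell=1$. If $\eps=g$, this is the claim. Otherwise $A/\eps=4\sqrt{AN}$, and the minimum equals $\sqrt{AN}$. \qed

\end{document}
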